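# Training Low-Distortion Embeddings by Local Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Embeddings with provably low distortion are built by random projection or semidefinite programming, whereas embeddings in machine learning are trained by local search in the target dimension. Distortion is known to have bad local minima, and it has been unclear whether direct training can match the classical constructions. We show that it can, once the maximum and minimum in the definition of distortion are replaced by softmax averages. For every $n$-point metric, every local minimum in dimension $O(\epsilon^{-2}\log n)$ has distortion within a factor $1+\epsilon$ of the best Euclidean embedding in any dimension. We find the exact temperature at which arbitrarily bad local minima appear. For $N$ Euclidean vectors, a second softmax loss gives the Johnson–Lindenstrauss guarantee at every local minimum in dimension $(4+o(1))\epsilon^{-2}\log N$, matching the Gaussian constant. Finally, a descent method finds a $(1+\epsilon)$-optimal embedding of a metric with aspect ratio $\Delta$ in time $n^2\,\mathrm{poly}(\log(n\Delta)/\epsilon)$. Our analysis adapts an idea of Choi, Wang and Huang (2026): a comparator can be placed along any embedding direction, and the softmax has too little total curvature to block all of them.

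## 1 Introduction

An embedding represents $n$ objects by vectors in $\mathbb R^k$ while approximately preserving their distances. For Euclidean data, a random linear map with $k=O(\epsilon^{-2}\log n)$ has distortion $1+\epsilon$ (Johnson and Lindenstrauss, 1984). A general metric embeds with distortion $O(\log n)$ (Bourgain, 1985), and its best embedding solves a semidefinite program (Linial et al., 1995). In practice, one usually fixes $k$ and locally minimizes a loss over the coordinates (Kruskal, 1964; Agrawal et al., 2021). The classical guarantees say nothing about the result.

Tsikouras, Caramanis and Tzamos (2024) asked whether optimization can replace randomization in the Johnson–Lindenstrauss (JL) lemma. For direct optimization their answer was negative, because the maximum distortion has bad local minima. They obtained a positive result by optimizing over distributions of matrices, starting from the Gaussian distribution. This leaves the following question, which has no such starting point when the metric is not Euclidean:

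> *Can an embedding trained directly in low dimension, from an arbitrary starting point, match random projection and semidefinite programming?*

We measure success by the distortion over all pairs, relative to the best embedding in any dimension. Our contributions are the following.

- **Every local minimum is nearly optimal.** For a softmax version of distortion, this holds for every metric in dimension $O(\epsilon^{-2}\log n)$. We also cover every dimension $k\ge3$, and we locate the temperature at which the guarantee fails.
- **The Gaussian constant.** For Euclidean data, local minima of a second softmax loss match random projection, including the leading constant in the dimension.
- **Training in nearly linear time.** Rank-one descent steps find a nearly optimal embedding of any metric in time nearly linear in the size of its distance matrix.
- **Proof technique.** We place each coordinate of the optimal embedding along each of the $k$ output directions. The benefit is the same in every direction, while the $k$ directions share a fixed amount of softmax curvature.

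## 2 Related Work

**Dimension reduction.** The order $\epsilon^{-2}\log n$ is necessary for $\epsilon\ge n^{-0.49}$, even for nonlinear maps (Larsen and Nelson, 2017). For $N$ vectors, Gaussian matrices need dimension $(4+o(1))\epsilon^{-2}\log N$ (Dasgupta and Gupta, 2003), and the constant 4 is optimal in the distributional JL lemma (Burr et al., 2018). Deterministic constructions derandomize the union bound (Engebretsen et al., 2002; Sivakumar, 2002). The guarantee of Tsikouras et al. (2024) is likewise inherited from the initial random matrix. Ours holds at all local minima, however they are reached.

**Landscapes of factorized losses.** Choi et al. (2026) study low-rank softmax models of state transitions. They rotate a low-rank comparator among the embedding directions and use a trace bound to find directions of small softmax curvature. We take this idea from them. Averaging a Hessian over placements of a comparator also underlies the analysis of low-rank Max-Cut by Mei et al. (2017). For distance data, Criscitiello et al. (2025) and Yan and Zhao (2026) prove that the squared stress has a benign landscape. They need exact Euclidean distances and a target dimension above that of the data, which excludes dimension reduction.

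**Computing the least distortion.** The program of Linial et al. (1995) has $\Theta(n^2)$ variables and constraints. The fastest specialized method we know of, due to Arora, Hazan and Kale (2005), has a running-time bound that is at least cubic in $n$. Our algorithm uses sparse covers (Awerbuch and Peleg, 1990) and Lipschitz partitions of unity (Lee and Naor, 2005), in the manner of preconditioners for transshipment (Sherman, 2017; Li, 2020). It also needs a crude form of the fast Max-Cut solver of Arora and Kale (2007). We prove that form directly, using a trace-power filter like those in robust statistics (Diakonikolas et al., 2022).

| Approach | Local search in $\mathbb R^k$ | All local minima | Reduces dimension | Any metric |
|---|---|---|---|---|
| Random or derandomized projection | No | – | Yes | No |
| Semidefinite program, then projection | No | – | Yes | Yes |
| Optimization over distributions | No | No | Yes | No |
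| Squared-stress landscapes | Yes | Yes | No | No |
| **This work** | **Yes** | **Yes** | **Yes** | **Yes** |

## 3 Problem Setup

An instance consists of nonzero vectors $v_1,\dots,v_N\in\mathbb R^D$, with $N\ge2$. For $A\in\mathbb R^{k\times D}$, let $t_i=\|Av_i\|^2$. We call $A$ *admissible* if every $t_i$ is positive.

**Definition 3.1 (Distortion).** For admissible $A$, let $\operatorname{dist}(A)=\sqrt{t_{\max}/t_{\min}}$. Let $c_*$ be the least distortion of an admissible matrix with any number of rows.

**Instance classes.** In a *Euclidean instance*, the $v_i$ are unit vectors, such as the normalized differences of a point set. The identity matrix gives $c_*=1$.

In a *metric instance*, $d$ is a metric on $n\ge3$ points, and the vectors are $(e_x-e_{x'})/d(x,x')\in\mathbb R^n$ for the $N=\binom n2$ pairs. The columns of $A$ are the embedded points, and $c_*$ is the least Euclidean distortion of $d$. The aspect ratio $\Delta$ is the largest distance divided by the smallest.

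**Training objective.** Write $M_s=(\frac1N\sum_it_i^s)^{1/s}$ for the power means. For inverse temperatures $a\ge1$ and $b>0$, the *soft distortion* is
$$\Phi(A)=\log M_a-\log M_{-b}.$$
It is a sum of two log-sum-exp functions of the logits $\log t_i$, and it tends to $2\log\operatorname{dist}(A)$ as $a,b\to\infty$. Define
$$\Gamma=\frac{k+2a-2}{k-2b-2}\ \text{ if }k>2b+2,\qquad \Gamma=\infty\ \text{ otherwise.}$$

**Technical challenges.** The optimal embedding may have rank far above $k$, so it cannot be packed into the available directions at once. The loss is not convex in the Gram matrix, and the guarantee must hold for the worst pair. Finally, an eigenvector of the Hessian may move only a few points, so following it need not give fast training.

## 4 Distortion at Local Minima

Our first theorem applies to every point without negative curvature, whether or not its gradient vanishes.

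**Theorem 4.1 (Landscape).** Let $k>2b+2$. In any instance, every admissible $A$ with $\nabla^2\Phi(A)\succeq0$ satisfies
$$\operatorname{dist}(A)\le c_*\sqrt{\Gamma\,N^{1/a+1/(b+1)}}.$$

**Corollary 4.2.** Every local minimum $A$ of $\Phi$ satisfies the following.

1. If $0<\epsilon\le1$, $k\ge9\epsilon^{-2}\log N$ and $a=b+1=2\epsilon^{-1}\log N$, then $\operatorname{dist}(A)\le e^\epsilon c_*$.
2. If $k\ge3$, $\log N\ge4$, $a=\log N$ and $b+1=\frac k2(1-1/\log N)$, then $\operatorname{dist}(A)\le e\,c_*N^{1/k}\log N$.

The loss requires no knowledge of $c_*$. By part 1, every local minimum satisfies the JL lemma on Euclidean data and Bourgain's bound on general metrics. Part 2 gives distortion $O(n^{2/k}\log^2n)$ for every metric. This exponent is optimal for even $k$ (Matoušek, 1990).

The factor $\Gamma$ and the condition on $b$ are both necessary.

**Theorem 4.3 (Critical temperature).** For every $k\ge1$, $a\ge1$, $b>0$ and $1<\rho<\Gamma$, there are $4k$ unit vectors in $\mathbb R^{k+1}$ for which $\Phi$ has a local minimum of distortion $\sqrt\rho$.

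Thus, for $N=4k$, arbitrarily bad local minima exist exactly when $b\ge k/2-1$. The negative result of Tsikouras et al. (2024) concerns a hard maximum, which corresponds to zero temperature.

### 4.1 Proof Overview

**Step 1: Sum the curvature over the embedding directions.** For a fixed $y\in\mathbb R^D$, consider the $k$ perturbations $e_jy^\top$. Each changes $t_i$ by the same amount at second order. The squares of their first-order effects have a sum that does not grow with $k$. The softmax curvature per direction therefore has relative size $O((a+b)/k)$.

**Step 2: Insert the optimal embedding.** We let $y$ range over the rows of an optimal matrix. If $A$ has large distortion, these perturbations increase its smallest $t_i$ by a larger proportion than its largest $t_i$.

**Step 3: Pass to the worst pair.** Without negative curvature, the first two steps bound a ratio of power means. Those means control $t_{\max}$ and $t_{\min}$.

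## 5 The Gaussian Constant and Fast Training

### 5.1 Euclidean Instances

When $c_*=1$, a better choice of logits recovers the constant of random projection. Let $h(t)=t-1-\log t$ and
$$\Psi(A)=\frac1\lambda\log\sum_ie^{\lambda h(t_i)},\qquad \lambda=\frac k2\cdot\frac{\sqrt{\log N}}{\sqrt{\log N}+2}.$$

**Theorem 5.1 (Gaussian constant).** Let the $v_i$ be unit vectors, let $0<\epsilon\le1/2$, and suppose
$$k\ge\frac{2(\sqrt{\log N}+2)^2}{\epsilon-\log(1+\epsilon)}.$$
Every admissible $A$ with $\nabla\Psi(A)=0$ and $\nabla^2\Psi(A)\succeq0$ satisfies $\bigl|\|Av_i\|^2-1\bigr|\le\epsilon$ for all $i$.

The Chernoff and union bounds for a Gaussian matrix give the same condition with numerator $2\log(2N)$. Both thresholds are $(4+o(1))\epsilon^{-2}\log N$ as $N\to\infty$ and $\epsilon\to0$. The proof repeats Section 4.1 with the identity as comparator, and uses the vanishing gradient to fix the scale.

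### 5.2 Training

We train by steps $A\leftarrow A\pm e_jy^\top$, each of which changes one output coordinate and decreases $\Phi$. Running times count arithmetic operations, elementary functions and Gaussian samples at unit cost.

**Theorem 5.2 (Training).** Take the parameters of Corollary 4.2(1), with $k=\lceil9\epsilon^{-2}\log N\rceil$. Let $A_0$ be any admissible matrix, and put $H_0=1+\log\operatorname{dist}(A_0)$.

1. In any instance, a deterministic descent method reaches distortion at most $e^{2\epsilon}c_*$ within $H_0\cdot\mathrm{poly}(Nc_*/\epsilon)$ steps. Each step solves one eigenvector problem.
2. In a metric instance, a randomized descent method reaches the same distortion within $H_0\cdot\mathrm{poly}(\log(n\Delta)/\epsilon)$ steps, with probability at least $1-1/n$. Each step takes time $n^2\,\mathrm{poly}(\log(n\Delta)/\epsilon)$.

Placing the points at $1,\dots,n$ on a line gives $\operatorname{dist}(A_0)\le n\Delta$. Returning the best iterate therefore computes a nearly optimal embedding in total time $n^2\,\mathrm{poly}(\log(n\Delta)/\epsilon)$.

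The factor $n^2$ is necessary. If all distances equal 2 except for one hidden pair at distance 1, then $c_*=1$, and any embedding with distortion below 2 reveals that pair.

#### 5.2.1 Proof Overview

**Step 1: Obtain a margin.** Above the target distortion, the inequality behind Theorem 4.1 fails by a margin of order $\epsilon/c_*^2$.

**Step 2: Convert curvature into descent.** Any $y$ with $|\langle y,v_i\rangle|\le1$ for all $i$ that captures part of this margin gives a descent step. A polylogarithmic approximation to the best $y$ is enough.

**Step 3: Find a direction quickly.** In a metric instance, the constraint says that $y$ is 1-Lipschitz. Multiscale features replace this constraint by a box, at polylogarithmic cost. A power method that deletes overloaded coordinates then finds a good point in the box.

## 6 Conclusion

Softening the distortion at a suitable temperature makes every local minimum nearly optimal in logarithmic dimension. The same argument gives a nearly linear-time algorithm for least-distortion Euclidean embedding. Our training bounds concern descent along directions found from curvature information, and their polylogarithmic factors are large. We report no experiments. Whether plain gradient descent on $\Phi$ is comparably fast remains open.

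## References

- Agrawal, Ali and Boyd (2021). Minimum-distortion embedding. *Found. Trends Mach. Learn.*
- Arora, Hazan and Kale (2005). Fast algorithms for approximate semidefinite programming using the multiplicative weights update method. *FOCS*.
- Arora and Kale (2007). A combinatorial, primal-dual approach to semidefinite programs. *STOC*.
- Awerbuch and Peleg (1990). Sparse partitions. *FOCS*.
- Bourgain (1985). On Lipschitz embedding of finite metric spaces in Hilbert space. *Israel J. Math.*
- Burr, Gao and Knoll (2018). Optimal bounds for Johnson–Lindenstrauss transformations. *JMLR*.
- Choi, Wang and Huang (2026). Training dynamics of large state-transition models. arXiv:2611.30005.
- Criscitiello, McRae, Rebjock and Boumal (2025). Sensor network localization has a benign landscape after low-dimensional relaxation. Preprint.
- Dasgupta and Gupta (2003). An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Struct. Algorithms*.
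- Diakonikolas, Kane, Pensia and Pittas (2022). Streaming algorithms for high-dimensional robust statistics. *ICML*.
- Engebretsen, Indyk and O'Donnell (2002). Derandomized dimensionality reduction with applications. *SODA*.
- Johnson and Lindenstrauss (1984). Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.*
- Kruskal (1964). Multidimensional scaling by optimizing goodness of fit to a nonmetric hypothesis. *Psychometrika*.
- Larsen and Nelson (2017). Optimality of the Johnson–Lindenstrauss lemma. *FOCS*.
- Lee and Naor (2005). Extending Lipschitz functions via random metric partitions. *Invent. Math.*
- Li (2020). Faster parallel algorithm for approximate shortest path. *STOC*.
- Linial, London and Rabinovich (1995). The geometry of graphs and some of its algorithmic applications. *Combinatorica*.
- Matoušek (1990). Bi-Lipschitz embeddings into low-dimensional Euclidean spaces. *Comment. Math. Univ. Carolin.*
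- Mei, Misiakiewicz, Montanari and Oliveira (2017). Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality. *COLT*.
- Sherman (2017). Generalized preconditioning and undirected minimum-cost flow. *SODA*.
- Sivakumar (2002). Algorithmic derandomization via complexity theory. *STOC*.
- Tsikouras, Caramanis and Tzamos (2024). Optimization can learn Johnson Lindenstrauss embeddings. *NeurIPS*.
- Yan and Zhao (2026). One extra dimension suffices for the complete-graph squared-stress. arXiv:2610.06531.

## Proof organization

Appendix A fixes notation. Appendices B and C prove the results of Sections 4 and 5, following the steps of the overviews. Appendix D proves the two auxiliary lemmas used for fast training. Apart from standard concentration bounds, the only outside result we use is Bourgain's theorem: every $n$-point metric has $c_*\le C\log n$, for an absolute constant $C$.

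## A Setup for the Proofs

The mean $M_s$ is nondecreasing in $s$. For $s>0$,
$$t_{\max}\le N^{1/s}M_s,\qquad t_{\min}\ge N^{-1/s}M_{-s},\qquad 0\le\Phi(A)\le2\log\operatorname{dist}(A).\tag{1}$$
By compactness of normalized Gram matrices on the span of the $v_i$, the value $c_*$ is attained. We fix a *comparator* $B$, with any number of rows, such that
$$c_*^{-2}\le\|Bv_i\|^2\le1\quad\text{for all }i.\tag{2}$$
At an admissible $A$, define
$$p_i=\frac{t_i^a}{\sum_lt_l^a},\qquad q_i=\frac{t_i^{-b}}{\sum_lt_l^{-b}},\qquad \omega_i=\frac{(k-2b-2)q_i-(k+2a-2)p_i}{k}.$$

Along the line $A+sZ$, the logits $\ell_i=\log t_i$ have derivatives
$$\dot\ell_i=\frac{2\langle Av_i,Zv_i\rangle}{t_i},\qquad \ddot\ell_i=\frac{2\|Zv_i\|^2}{t_i}-\dot\ell_i^2$$
at $s=0$. The chain rule for log-sum-exp gives
$$\nabla^2\Phi(A)[Z,Z]=\sum_i(p_i-q_i)\ddot\ell_i+a\operatorname{Var}_p(\dot\ell)+b\operatorname{Var}_q(\dot\ell).\tag{3}$$
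The two variances are the softmax curvature terms.

## B Proofs for Section 4

### B.1 Step 1: Sum the Curvature over the Embedding Directions

**Lemma B.1.** For every $y\in\mathbb R^D$,
$$\sum_{j=1}^k\nabla^2\Phi(A)[e_jy^\top,e_jy^\top]\le-2k\sum_i\omega_i\frac{\langle y,v_i\rangle^2}{t_i}.$$

*Proof.* Put $r_i=\langle y,v_i\rangle^2/t_i$. For $Z=e_jy^\top$, we have $\dot\ell_i=2(Av_i)_j\langle y,v_i\rangle/t_i$. Summed over $j$, the quantities $\dot\ell_i^2$ and $\ddot\ell_i$ equal $4r_i$ and $(2k-4)r_i$, respectively. Bounding each variance in (3) by a second moment, the left side is at most
$$\sum_ir_i\bigl[(2k-4)(p_i-q_i)+4ap_i+4bq_i\bigr]=-2k\sum_i\omega_ir_i.\qquad\square$$

### B.2 Step 2: Insert the Optimal Embedding

**Lemma B.2.** If $k>2b+2$, then
$$\sum_i\omega_i\frac{\|Bv_i\|^2}{t_i}\ge\frac{k-2b-2}{k\,c_*^2M_{-b-1}}\left(1-\Gamma c_*^2\frac{M_{-b-1}}{M_a}\right).$$

*Proof.* Since $a\ge1$ and $b>0$, monotonicity of power means gives
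$$\sum_i\frac{p_i}{t_i}=\frac{\sum_it_i^{a-1}}{\sum_it_i^a}\le\frac1{M_a},\qquad \sum_i\frac{q_i}{t_i}=\frac{\sum_it_i^{-b-1}}{\sum_it_i^{-b}}\ge\frac1{M_{-b-1}}.$$
Apply the lower bound in (2) to the terms with $q_i$, and the upper bound to those with $p_i$. $\square$

### B.3 Step 3: Pass to the Worst Pair

*Proof of Theorem 4.1.* Sum Lemma B.1 over the rows $y^\top$ of $B$. Since the Hessian is positive semidefinite, $\sum_i\omega_i\|Bv_i\|^2/t_i\le0$. Lemma B.2 then gives $M_a/M_{-b-1}\le\Gamma c_*^2$, and (1) completes the proof. $\square$

*Proof of Corollary 4.2.* For part 1, write $\beta=a=b+1>1$. Then $2\beta/k\le4\epsilon/9$. By convexity of $\operatorname{artanh}$ on $[0,1)$,
$$\tfrac12\log\Gamma\le\operatorname{artanh}(4\epsilon/9)\le\epsilon\operatorname{artanh}(4/9)<\epsilon/2.$$
Since $N^{1/\beta}=e^{\epsilon/2}$, we obtain
$$\Gamma N^{2/\beta}\le e^{2\epsilon}.\tag{4}$$

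For part 2, write $\Lambda=\log N$. Then $b\ge1/8$ and $\Gamma=\Lambda(k+2\Lambda-2)/k\le\Lambda^2$. Also $N^{1/a}=e$, and
$$N^{1/(b+1)}=N^{2/k}\exp\Bigl(\frac{2\Lambda}{k(\Lambda-1)}\Bigr)\le eN^{2/k}.$$
Both parts now follow from Theorem 4.1. $\square$

### B.4 Proof of Theorem 4.3

For a small $\tau_0>0$, take the $4k$ unit vectors
$$\bigl(\sqrt\tau\,e_j,\ \pm\sqrt{1-\tau}\bigr),\qquad j\in[k],\quad\tau\in\{\tau_0,\rho\tau_0\}.$$
Write $A=[W,w]$, where $W$ is square. The matrix $[I,0]$ has distortion $\sqrt\rho$. We show that it is a local minimum.

At $w=0$, the squared lengths are $\tau\|We_j\|^2$. Each power mean factors into a mean over $\tau$ and a mean over $j$. The ratio of the two means over $j$ is at least one, so $\Phi([W,0])\ge\Phi([I,0])$.

Next consider the direction $Z=[0,w]$ at $[I,0]$, and put $r=(1-\tau)/\tau$. Then $\dot\ell=\pm2\sqrt r\,w_j$. The weights $p$ and $q$ depend only on $\tau$, so $\dot\ell$ has mean zero under both. Equation (3) becomes
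$$\nabla^2\Phi[Z,Z]=\frac{2\|w\|^2}{k}\bigl[(k+2a-2)\,\mathbb E_pr-(k-2b-2)\,\mathbb E_qr\bigr].$$
The bracket is positive if $k\le2b+2$. Otherwise it is positive for small $\tau_0$, because the ratio of the two values of $r$ tends to $\rho<\Gamma$.

By continuity, $w\mapsto\Phi([W,w])$ is convex on a fixed ball around zero for all $W$ near $I$. This function is also even. Hence $\Phi([W,w])\ge\Phi([W,0])\ge\Phi([I,0])$ near $[I,0]$. $\square$

## C Proofs for Section 5

### C.1 Proof of Theorem 5.1

Put $s=\sqrt{\log N}$ and $\theta^2=2/(k-2\lambda)=(s+2)/k$. Since $h(1+\epsilon)\le1/8$, we have $k\ge16(s+2)^2$, and so $\theta\le1/4$.

**Summing the curvature.** Let $\psi=e^{\lambda h}$ and $E(A)=\sum_i\psi(t_i)=e^{\lambda\Psi(A)}$. The hypotheses give $\nabla E=0$ and $\nabla^2E\succeq0$. Since the $v_i$ are unit vectors,
$$0\le\operatorname{tr}\nabla^2E-k\langle A,\nabla E\rangle=\sum_i\bigl[4t_i\psi''(t_i)+2k(1-t_i)\psi'(t_i)\bigr].$$
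This is the Ornstein–Uhlenbeck operator of Stein's method, applied to $E$. Substituting $\psi'=\lambda\psi\,(t-1)/t$ and $\psi''=\lambda\psi\,(\lambda(t-1)^2+1)/t^2$ gives
$$\sum_i\psi(t_i)\,\frac{(t_i-1)^2-\theta^2}{t_i}\le0.\tag{5}$$

**Passing to the worst vector.** We use $h(t)\le(t-1)^2$ for $t\ge1/2$. A summand in (5) is negative only if $|t_i-1|<\theta$, and it is then at least $-2\theta^2e^{\lambda\theta^2}$.

If $|t_i-1|\ge2\theta$, the summand is at least $3\theta^2\psi(t_i)/(1+2\theta)\ge2\theta^2\psi(t_i)$. In that case, (5) gives $\psi(t_i)\le Ne^{\lambda\theta^2}$. If $|t_i-1|<2\theta$, then $h(t_i)\le4\theta^2$. In both cases,
$$h(t_i)\le\frac{\log N}\lambda+4\theta^2=\frac{2(s+2)^2}k\le h(1+\epsilon)\le h(1-\epsilon).$$
Since $h$ decreases on $(0,1]$ and increases on $[1,\infty)$, we conclude that $|t_i-1|\le\epsilon$. $\square$

### C.2 Proof of Theorem 5.2

Write $\beta=a=b+1$. At the current iterate, define
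$$\sigma_i=\omega_i\frac{t_{\min}}{t_i},\qquad G(y)=\sum_i\sigma_i\langle y,v_i\rangle^2.$$
Then $\sum_i|\sigma_i|\le2$ and $\sigma_i\le q_i$. Call $y$ *feasible* if $|\langle y,v_i\rangle|\le1$ for all $i$. Every feasible $y$ has $G(y)\le1$.

#### C.2.1 Step 1: Obtain a Margin

**Lemma C.1.** If $\operatorname{dist}(A)>e^{2\epsilon}c_*$, then $\sum_i\sigma_i\|Bv_i\|^2\ge\epsilon/(4c_*^2)$.

*Proof.* By (1) and (4), $\Gamma c_*^2M_{-\beta}/M_\beta\le e^{-2\epsilon}$. Moreover, $(k-2\beta)/k\ge5/9$ and $t_{\min}/M_{-\beta}\ge e^{-1/2}$. Multiplying Lemma B.2 by $t_{\min}$ bounds the sum below by
$$\tfrac59\,e^{-1/2}(1-e^{-2\epsilon})\,c_*^{-2}.$$
The claim follows from $1-e^{-2\epsilon}\ge0.86\,\epsilon$ on $[0,1]$. $\square$

#### C.2.2 Step 2: Convert Curvature into Descent

**Lemma C.2.** Let $y$ be feasible with $G(y)>0$, and put $\eta=G(y)/(80\beta^2)$. The $2k$ matrices $A'=A\pm\eta\sqrt{t_{\min}}\,e_jy^\top$ are admissible, and one of them satisfies
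$$\Phi(A')\le\Phi(A)-\frac{G(y)^3}{12800\,\beta^4}.$$

*Proof.* Choose $j$ and the sign uniformly at random. Put $r_i=t_{\min}\langle y,v_i\rangle^2/t_i\le1$. Then $\|A'v_i\|^2=t_i(1+\zeta_i)$, where
$$\zeta_i=\pm2\eta\xi_{ij}+\eta^2r_i,\qquad\sum_j\xi_{ij}^2=r_i.$$
Thus $|\zeta_i|\le3\eta<1$, which gives admissibility. Also $\mathbb E\zeta_i=\eta^2r_i$ and $\mathbb E\zeta_i^2=4\eta^2r_i/k+\eta^4r_i^2$.

Let $c\in\{a,-b\}$. Then $|c-1|\le\beta$ and $|c-2|\le2\beta$, and $(1+x)^{c-3}\le2$ for $|x|\le3\eta$. Taylor's theorem gives
$$\Bigl|\frac{(1+\zeta_i)^c-1}c-\zeta_i-\frac{c-1}2\zeta_i^2\Bigr|\le18\beta^2\eta^3.$$
Taking expectations,
$$\Bigl|\mathbb E\frac{(1+\zeta_i)^c-1}c-\eta^2r_i\frac{k+2c-2}k\Bigr|\le19\beta^2\eta^3.$$

The inequality $\log x\le x-1$ gives
$$\Phi(A')-\Phi(A)\le\sum_ip_i\frac{(1+\zeta_i)^a-1}a+\sum_iq_i\frac{(1+\zeta_i)^{-b}-1}b.$$
Since $\sum_i\omega_ir_i=G(y)$, the right side has expectation at most
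$$-\eta^2G(y)+38\beta^2\eta^3\le-\eta^2G(y)/2.\qquad\square$$

Both methods compute a feasible $y$ and move to the best of these $2k$ matrices. They stay in place if they find no $y$ with $G(y)>0$.

#### C.2.3 Step 3: Find a Direction Quickly

Suppose the current distortion exceeds $e^{2\epsilon}c_*$.

**Deterministic method.** Maximize $G(y)$ subject to $\sum_i\langle y,v_i\rangle^2\le1$. This is an eigenvector problem, and its solution is feasible. Summed over the rows of $B$, the constraint function is at most $N$ by (2), and $G$ is at least $\epsilon/(4c_*^2)$ by Lemma C.1. The maximum is therefore at least $\epsilon/(4Nc_*^2)$. Lemma C.2 and (1) prove part 1.

**Randomized method.** Compute the feature map $\phi$ and the constant $\alpha$ of Lemma D.1 once. For the pair $i=\{x,x'\}$, put
$$g_i=\frac{\phi(x)-\phi(x')}{\alpha\,d(x,x')},\qquad Q=\frac12\sum_i\sigma_ig_ig_i^\top.$$
Then $\|g_i\|_1\le1$, so the absolute values of the entries of $Q$ sum to at most one. Each $g_i$ has $\mathrm{polylog}(n\Delta)$ nonzero entries, so $Q$ can be formed in time $n^2\,\mathrm{polylog}(n\Delta)$.

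By (2), the map $x\mapsto Be_x$ is 1-Lipschitz. Lemma D.1 gives vectors $z_u$ of norm at most one with $Bv_i=\alpha\sum_u(g_i)_uz_u$. By Lemma C.1 and Bourgain's theorem,
$$\sum_{u,u'}Q_{uu'}\langle z_u,z_{u'}\rangle=\frac1{2\alpha^2}\sum_i\sigma_i\|Bv_i\|^2\ge\gamma:=\frac{\epsilon}{8\alpha^2C^2\log^2n}.$$

Apply Lemma D.2 with this $\gamma$. If it returns $z\in[-1,1]^m$, put $y_x=\langle\phi(x),z\rangle/\alpha$. Then $\langle y,v_i\rangle=\langle g_i,z\rangle$, so $y$ is feasible and $G(y)=2z^\top Qz$.

**Running time and failure probability.** Computing the weights and comparing the $2k$ candidates takes time $O(Nk)$. A whole step therefore takes time $n^2\,\mathrm{poly}(\log(n\Delta)/\epsilon)$.

Until the target is reached, each step has conditional probability at least $1/2$ of decreasing $\Phi$ by at least a fixed amount $\nu=1/\mathrm{poly}(\log(n\Delta)/\epsilon)$. No step increases $\Phi$. By (1), at most $2H_0/\nu$ such decreases can occur. A Chernoff bound shows that $O(H_0/\nu+\log n)$ steps reach the target with probability at least $1-1/n$. $\square$

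## D Auxiliary Results

### D.1 Multiscale Features

**Lemma D.1.** Let $L=\lfloor\log_2n\rfloor+1$, $S=\lceil\log_2(4L\Delta)\rceil$ and $\alpha=36L^2S$. In time $n^2\,\mathrm{polylog}(n\Delta)$, one can construct $\phi:[n]\to\mathbb R^m$, with $m\le nL^2S$, such that:

1. each $\phi(x)$ has at most $L^2S$ nonzero entries;
2. $\|\phi(x)-\phi(x')\|_1\le\alpha\,d(x,x')$ for all $x,x'$;
3. every 1-Lipschitz map $F$ into a Euclidean space has the form $F(x)=\text{const}+\sum_u\phi_u(x)z_u$, with $\|z_u\|\le1$.

*Proof.* Rescale the metric so that its smallest distance is one. Write $\mathcal B(o,r)$ for a closed ball.

**A cover at scale $\rho$.** We partition the points into cores, in rounds. At the start of a round, let $W$ be the set of points not yet in a core. While $W$ is nonempty, choose $o\in W$ and the least integer $j\ge0$ with
$$|\mathcal B(o,2(j+1)\rho)\cap W|\le2\,|\mathcal B(o,2j\rho)\cap W|.$$
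Create the core $\mathcal C=\mathcal B(o,2j\rho)\cap W$ with center $o_{\mathcal C}=o$, and remove the larger ball from $W$.

The count more than doubles at each earlier radius, so $j\le L-1$. Each round covers at least half of the remaining points, so there are at most $L$ rounds. Cores from the same round are more than $2\rho$ apart.

**A partition of unity.** Put $\chi_{\mathcal C}(x)=\max\{0,1-d(x,\mathcal C)/\rho\}$. This function is $1/\rho$-Lipschitz and is supported within distance $2L\rho$ of $o_{\mathcal C}$. At each $x$, at most $L$ of these functions are nonzero, and their sum is at least one. The probability vector $\varphi(x)=\chi(x)/\|\chi(x)\|_1$ therefore satisfies
$$\|\varphi(x)-\varphi(x')\|_1\le2\|\chi(x)-\chi(x')\|_1\le4L\,d(x,x')/\rho.\tag{6}$$
The construction takes time $O(n^2L)$.

**Combining the scales.** Let $\rho_s=2^s/(4L)$. For $0\le s<S$, let $\varphi^s$ be the partition of unity at scale $\rho_s$. At level $S$, use one core containing all points. It has the same properties because $\rho_S\ge\Delta$.

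For cores $\mathcal C$ at level $s$ and $\mathcal C'$ at level $s+1$ whose functions have overlapping supports, define
$$\phi_{s,\mathcal C,\mathcal C'}(x)=6L\rho_s\,\varphi^s_{\mathcal C}(x)\,\varphi^{s+1}_{\mathcal C'}(x).$$
Property 1 and the bound on $m$ follow by counting. The $\ell_1$ distance between product distributions is at most the sum of the distances between their factors. By (6), each level thus contributes at most $36L^2d(x,x')$, which proves property 2.

For property 3, put $F_s(x)=\sum_{\mathcal C}\varphi^s_{\mathcal C}(x)F(o_{\mathcal C})$. Then $F_S$ is constant, and $F_0=F$ because $2L\rho_0<1$. Moreover,
$$F_s(x)-F_{s+1}(x)=\sum_{\mathcal C,\mathcal C'}\phi_{s,\mathcal C,\mathcal C'}(x)\,\frac{F(o_{\mathcal C})-F(o_{\mathcal C'})}{6L\rho_s}.$$
Overlapping supports have centers within distance $6L\rho_s$, so each fraction has norm at most one. Summing over $s$ completes the proof. $\square$

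### D.2 Quadratic Maximization over a Box

**Lemma D.2.** Let $Q\in\mathbb R^{m\times m}$ be symmetric with $\sum_{u,u'}|Q_{uu'}|\le1$, and let $0<\gamma\le1$. Suppose that $\sum_{u,u'}Q_{uu'}\langle z_u,z_{u'}\rangle\ge\gamma$ for some vectors of norm at most one. Put $\Lambda=\log(4m/\gamma)$. Given $Q$ and $\gamma$, an algorithm with running time $(m+\operatorname{nnz}Q)\,\mathrm{poly}(\Lambda/\gamma)$ finds, with probability at least $1/2$, a vector $z\in[-1,1]^m$ with $z^\top Qz=\Omega(\gamma^5/\Lambda^2)$.

*Proof.* Let $\pi_u=\sum_{u'}|Q_{uu'}|$, and discard the indices with $\pi_u=0$. The matrix $\widetilde Q_{uu'}=Q_{uu'}/\sqrt{\pi_u\pi_{u'}}$ has operator norm at most one. For an index set $U$, let $T_U$ be the corresponding principal submatrix of $I+\widetilde Q$, so that $0\preceq T_U\preceq2I$.

If $\pi(U^c)\le\gamma/4$, restricting the assumed sum to $U\times U$ loses at most $\gamma/2$. Since $\sum_u\pi_u\|z_u\|^2\le1$, it follows that
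$$\lambda_{\max}(T_U)\ge1+\gamma/2.\tag{7}$$

**Algorithm.** Set
$$P=\Bigl\lceil\frac{4\log(4m)}\gamma\Bigr\rceil,\qquad R=\Bigl\lceil\frac{1024\log(m4^P)}{\gamma^2}\Bigr\rceil+1,\qquad K=\frac{4R}\gamma,$$
and let $J$ be a sufficiently large integer of order $\Lambda$. Start with all indices in $U$, and repeat the following at most $R$ times.

1. Draw a standard Gaussian matrix $\Xi\in\mathbb R^{U\times J}$. Compute $X=T_U^P\Xi$ and $Y=X/\|X\|_F$.
2. Let $H=\{u\in U:\|Y_u\|^2>K\pi_u\}$, where $Y_u$ is row $u$ of $Y$.
3. If $\sum_{u\in H}\|Y_u\|^2>\gamma^2/256$, delete $H$ from $U$ and continue.
4. Otherwise, form the matrix with rows $Y_u/\sqrt{K\pi_u}$ for $u\in U\setminus H$ and zero rows elsewhere. Return the column $z$ that maximizes $z^\top Qz$.

Any output lies in the box, and the running time is as claimed. Each deletion has $\pi(H)\le1/K$, so (7) holds throughout, even after $R$ deletions.

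By chi-square tail bounds and a union bound, with probability at least $1/2$, every round satisfies
$$\|\Xi\|_F^2\le2Jm,\qquad \frac J2(T_U^{2P})_{uu}\le\|X_u\|^2\le2J(T_U^{2P})_{uu}\quad\text{for all }u\in U.\tag{8}$$
We work on this event.

**Value of the output.** The sequence $\mu_s=\langle\Xi,T_U^s\Xi\rangle$ is log-convex. By (7) and (8),
$$\langle Y,T_UY\rangle=\frac{\mu_{2P+1}}{\mu_{2P}}\ge\Bigl(\frac{\mu_{2P}}{\mu_0}\Bigr)^{1/(2P)}\ge\Bigl(1+\frac\gamma2\Bigr)(4m)^{-1/(2P)}\ge1+\frac\gamma4.$$
Thus $\langle Y,\widetilde QY\rangle\ge\gamma/4$. In step 4, setting the rows in $H$ to zero loses at most $2\cdot\gamma/16$. The best column therefore has value at least $\gamma/(8KJ)=\Omega(\gamma^5/\Lambda^2)$.

**Termination.** Apply Jensen's inequality $(w^\top T_Uw)^{2P}\le w^\top T_U^{2P}w$ to an orthonormal eigenbasis of $T_{U\setminus H}$, extended by zeros. In a round that deletes $H$, this and (8) give
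$$\operatorname{tr}T_{U\setminus H}^{2P}\le\sum_{u\in U\setminus H}(T_U^{2P})_{uu}\le\Bigl(1-\frac{\gamma^2}{1024}\Bigr)\operatorname{tr}T_U^{2P}.$$
The trace is initially at most $m4^P$. After $R$ deletions it would be less than one, contradicting (7). Hence the algorithm reaches step 4. $\square$
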